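# A Short Proof Of Margin Bounds For Deep Networks With Improved Depth Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectrally normalized margin bounds for a ReLU network of depth $D$, width $p$ and rank $r$ classically grow as $\sqrt{D^3pr}$. Theorem 2 of *Nonvacuous Generalization Bounds For Deep Networks With Improved Size Dependence* announces the rate $\sqrt{Dpr}$ in two forms. One uses the norms of the weights and the other their distance from initialization. We give a short proof of the first form, based on one orthogonal matrix and one Gaussian integral, which also removes the logarithm from the leading term. We recover the printed inequality with a factor 4 on the square root in all cases, and exactly as printed when the ratio of the spectral output bound to the margin is at least 70. The second form is false, even up to an arbitrary constant. We give a counterexample and prove a corrected version.

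## 1 Introduction

Deep networks often predict well although they have far more weights than training examples. Margin bounds try to account for this by measuring a network through the norms of its layers. Their weak point is depth: even when every layer has spectral norm one, the bounds of Bartlett et al. (2017) and Neyshabur et al. (2018) can grow as $D^{3/2}$.

The paper named in the abstract, which we call *the source paper*, lowers this to $D^{1/2}$ in its main result, Theorem 2. Its derivation has a gap. The covariance terms of a KL divergence are evaluated in dimension $Dp$, while the network has $Dp^2$ weights. In the correct dimension these terms have order $Dp^2\ln D$, which is a parameter count. A proof therefore needs a different argument.

We perturb each layer only in the directions that it contracts. The error created in a layer is then paid for by the norm that the signal loses there, and the total loss is at most the squared norm of the input. It remains to compute the Gaussian mass of these perturbations.

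Section 2 reviews earlier work and the ideas we borrow. Section 3 states the results, and Section 4 compares the proofs. Sections 5 and 6 conclude and list open questions. Complete proofs are in the Appendix.

Our contributions are the following.

- We prove the norm form of the theorem from three short lemmas, using no lemma of the source paper. Our constant is 4 in general, and the printed constant 1 when the quantity $A$ defined below is at least 70. **We do not establish the constant 1 for all smaller $A$.**
- We show that **the initialization form is false**, so the full statement in the source paper admits no proof.
- We obtain a valid bound in terms of the distance from initialization from the same argument.

### 1.1 Preliminaries

A network is a map $f_W(x)=\sigma(W_D\,\sigma(\cdots\sigma(W_1x)))$, where $\sigma$ is the ReLU and every $W_i\neq0$. All results hold with or without the outermost $\sigma$.

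As in the proofs of the source paper, $p$ bounds the dimension of every layer, including the input and the output. There are at least two classes, so $p\ge2$. We pad the matrices with zeros to size $p\times p$ and ignore the extra outputs.

Inputs satisfy $\|x\|\le R$, and the sample consists of $m$ independent draws of $(x,y)$. The margin is
$$\mu_W(x,y)=f_W(x)_y-\max_{j\ne y}f_W(x)_j .$$
Since $\|e_y-e_j\|=\sqrt2$, we have
$$|\mu_V(x,y)-\mu_W(x,y)|\le\sqrt2\,\|f_V(x)-f_W(x)\|. \tag{1}$$
The risk $\mathcal R(f_W)=\mathbb P[\mu_W\le0]$ bounds the classification error under any rule for breaking ties. The empirical margin risk $\hat{\mathcal R}_\gamma(f_W)$ is the fraction of the sample on which $\mu_W\le\gamma$.

We use two standard facts.

1. If $h$ takes values in $\{0,1\}$ and $\hat{\mathbb E}h$ is its sample mean, then $\mathbb P[\mathbb Eh-\hat{\mathbb E}h\ge z]\le e^{-2mz^2}$ for $z>0$ (Hoeffding, 1963).
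2. A $p\times p$ matrix $G$ with independent $\mathcal N(0,\tau^2)$ entries satisfies
$$\mathbb P\big[\|G\|_2\le2\tau\sqrt p\,\big]\ge\tfrac12. \tag{2}$$
Indeed, $\mathbb E\|G\|_2\le2\tau\sqrt p$ (Davidson & Szarek, 2001, Theorem II.13), and the median of a convex function of a Gaussian vector is at most its mean (Kwapień, 1994).

### 1.2 Notations

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms. The initial weights $W_i^0$ do not depend on the sample. Put
$$A=\frac R\gamma\prod_{i=1}^D\|W_i\|_2,\qquad S=\sum_{i=1}^D\frac{\|W_i\|_F^2}{\|W_i\|_2^2},\qquad S_0=\sum_{i=1}^D\frac{\|W_i-W_i^0\|_F^2}{\|W_i\|_2^2}.$$
If the layers have rank at most $r$, then $D\le S\le Dr$. For $\delta\in(0,1)$, define
$$\Phi(s)=\sqrt{\frac{A^2ps\ln(4pD)+p/D+Dp(2\ln D-1)+\ln(Dm)/\delta}{m}} .$$
Theorem 2 of the source paper asserts, in its equations (12) and (13), that each of the following holds with probability at least $1-\delta$:
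$$\mathcal R(f_W)\le\hat{\mathcal R}_\gamma(f_W)+\Phi(S), \tag{I}$$
$$\mathcal R(f_W)\le\hat{\mathcal R}_\gamma(f_W)+\Phi(S_0). \tag{II}$$
The weights may depend on the sample. Our results are unchanged if $\ln(Dm)/\delta$ is read as $\ln(Dm/\delta)$.

## 2 Related Works

### 2.1 Margin bounds for deep networks

Neyshabur et al. (2018) proved the analogue of (I) with an extra factor $D^2$ in the leading term under the root. Arora et al. (2018) recovered that bound, up to logarithms, by a short argument that truncates singular values. Both proofs add the errors of the $D$ layers by the triangle inequality, which causes the extra factor. Li et al. (2019) reach $\sqrt{Dpr}$ up to logarithms, but with exact ranks in place of the stable ranks summed in $S$.

The closest work in method is Shamir (2026). He controls a randomly compressed network by tracking its squared error plus a multiple of its squared norm, so that the norm losses telescope across layers. **Lemma A1 uses this same accounting.** His theorem concerns scalar outputs and is independent of the width. It is quartic in the analogue of $A$ and involves products of consecutive stable ranks, so it does not give (I). His construction uses coordinate sampling, sketched least squares and an entropy integral. Our version of the accounting is deterministic and holds for all inputs at once, on a set of weights whose volume is explicit.

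Direction-dependent perturbations appear in Dziugaite & Roy (2017) and Yi et al. (2026). Magen & Shamir (2023) showed that a nonzero reference matrix can substantially change sample complexity.

### 2.2 Classical tools

Lemma 1 is a variant of the bound for sets of hypotheses in McAllester (1999). The comparison of margins of nearby predictors follows Langford & Shawe-Taylor (2002) and Neyshabur et al. (2018). The orthogonal matrix in Lemma A1 is the dilation of Halmos (1950). Lemma A2 uses the usual symmetrization argument for shifted Gaussian balls. The sign switch in our counterexample imitates the quantum Zeno effect (Misra & Sudarshan, 1977).

## 3 A simpler route to the generalization bound

### 3.1 The bound in terms of the weight norms

The statistical ingredient says that a set of classifiers with large prior mass contains one that generalizes.

**Lemma 1.** *Let $(h_\omega)$ be a jointly measurable family of $\{0,1\}$-valued functions of $(x,y)$. Let $\pi$ be a distribution on $\omega$ fixed before the sample is drawn. With probability at least $1-\delta$, every set $B$ with $\pi(B)>0$ contains an $\omega$ such that*
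$$\mathbb Eh_\omega\le\hat{\mathbb E}h_\omega+\sqrt{\frac{\ln(1/\pi(B))+\ln(3m/\delta)}{2m}} .$$

Applied to a set of networks close to $f_W$, it gives our main theorem.

**Theorem 2.** *Fix matrices $M_1,\dots,M_D$ before the sample is drawn, and let $S_M=\sum_i\big\|W_i/\|W_i\|_2-M_i\big\|_F^2$. With probability at least $1-\delta$, for all $W$ and all $\gamma>0$,*
$$\mathcal R(f_W)\le\hat{\mathcal R}_\gamma(f_W)+\sqrt{\frac{(3A+\frac32)^2pS_M+\frac12pS\ln(13D)+\ln(9A^2+2)+\frac12\ln(3m/\delta)}{m}} . \tag{3}$$

When all $M_i=0$ we have $S_M=S$, and the complexity in (3) has order $(A^2+\ln(2D))\,pS$. In (I) it has order $A^2pS\ln(4pD)$. Comparing constants gives the following.

**Corollary 3.** *With probability at least $1-\delta$, for all $W$ and all $\gamma>0$,*
$$\mathcal R(f_W)\le\hat{\mathcal R}_\gamma(f_W)+4\,\Phi(S).$$
*Also, with probability at least $1-\delta$, inequality (I) holds exactly as printed for all $W$ and $\gamma$ with $A\ge70$.*

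The derivation in the source paper does not track its constant. It starts from a lemma with a factor 4 before the root, bounds the KL divergence in $O(\cdot)$ notation, and omits both constants in the last step.

### 3.2 The bound in terms of the distance from initialization

No constant makes (II) true.

**Theorem 4.** *Let $\delta=1/2$. For every $C>0$ there are $p,D,m,R,\gamma$, a distribution and a fixed initialization with the following property. For every sample, some network has $\hat{\mathcal R}_\gamma(f_W)=0$, classification error at least $1/2$, and $C\,\Phi(S_0)<1/2$.*

The leading term of (II) can be kept, even without its logarithm, if the additive term is enlarged.

**Corollary 5.** *There is an absolute constant $C$ such that, with probability at least $1-\delta$, for all $W$ and all $\gamma>0$,*
$$\mathcal R(f_W)\le\hat{\mathcal R}_\gamma(f_W)+C\sqrt{\frac{A^2pS_0+pS\ln(2D)+D\ln(2+A)+\ln(m/\delta)}{m}} .$$

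## 4 Discussion

The source paper imports two lemmas from Neyshabur et al. (2018). One is a margin bound, which rests on the PAC-Bayesian theorem and on conditioning a posterior. The other is a layerwise perturbation estimate. It combines them with a matrix tail inequality, the Gaussian KL formula and a grid of spectral norms. We know of no earlier complete proof of (I), even up to a constant.

The proof of Theorem 2 imports only Hoeffding's inequality and (2). It needs no KL divergence, compression scheme or entropy integral. The improvement in depth comes entirely from Lemma A1, whose proof applies one orthogonal matrix to two vectors.

The proof also shows why (I) and (II) behave differently. Our perturbations are narrow in the directions that a layer nearly preserves. This costs about $pS\ln(2D)$ in the exponent of the prior mass, wherever the prior is centered. The leading term of (I) absorbs this cost. The leading term of (II) need not, because a layer can stay close to its initialization and still preserve every direction.

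We do not treat Theorems 3 and 4 of the source paper. They contain a term proportional to $pr$ that does not decrease with the sample size, and that already exceeds one when the input and Jacobian bounds equal one.

## 5 Conclusion

The rate $\sqrt{Dpr}$, up to a logarithm, is valid for spectrally normalized margin bounds, with stable ranks in place of ranks. It follows from a perturbation estimate that is independent of depth and a volume computation. The version based on the distance from initialization requires a larger additive term than was announced.

## 6 Future directions

It remains to decide whether (I) holds with constant exactly 1 for all $A<70$, and to find the best additive term in Corollary 5. Our counterexample uses a designed initialization and designed weights. It leaves open whether a bound like (II) holds for random initializations or for particular training algorithms.

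## References

- *Nonvacuous Generalization Bounds For Deep Networks With Improved Size Dependence.* Manuscript (the source paper).
- S. Arora, R. Ge, B. Neyshabur and Y. Zhang. Stronger generalization bounds for deep nets via a compression approach. *ICML*, 2018.
- P. Bartlett, D. Foster and M. Telgarsky. Spectrally-normalized margin bounds for neural networks. *NeurIPS*, 2017.
- K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
- G. K. Dziugaite and D. Roy. Computing nonvacuous generalization bounds for deep (stochastic) neural networks with many more parameters than training data. *UAI*, 2017.
- P. Halmos. Normal dilations and extensions of operators. *Summa Brasiliensis Mathematicae* 2, 1950.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA* 58, 1963.
- S. Kwapień. A remark on the median and the expectation of convex functions of Gaussian vectors. *Probability in Banach Spaces 9*, 1994.
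- J. Langford and J. Shawe-Taylor. PAC-Bayes & margins. *NeurIPS*, 2002.
- X. Li, J. Lu, Z. Wang, J. Haupt and T. Zhao. On tighter generalization bound for deep neural networks: CNNs, ResNets, and beyond. arXiv:1806.05159, 2019.
- R. Magen and O. Shamir. Initialization-dependent sample complexity of linear predictors and neural networks. arXiv:2305.16475, 2023.
- D. McAllester. Some PAC-Bayesian theorems. *Machine Learning* 37, 1999.
- B. Misra and E. C. G. Sudarshan. The Zeno's paradox in quantum theory. *Journal of Mathematical Physics* 18, 1977.
- B. Neyshabur, S. Bhojanapalli and N. Srebro. A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks. *ICLR*, 2018.
- O. Shamir. A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890, 2026.
- X. Yi, G. Jin, X. Huang and S. Jin. Towards a unified PAC-Bayesian framework for norm-based generalization bounds. arXiv:2601.08100, 2026.

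# A Appendix

## A.1 Auxiliary Lemmas

For an integer $n\ge1$, let $\epsilon_n=1/(1+\sqrt{n+1})$, so that $1-2\epsilon_n=n\epsilon_n^2$. For a $p\times p$ matrix $U$ with $\|U\|_2<1$, put
$$P=(I-U^\top U)^{1/2},\qquad Q=(I-UU^\top)^{1/2},\qquad B_n(U)=\{U+QEP:\ \|E\|_2\le\epsilon_n\}.$$

**Lemma A1.** *If $\|U_i\|_2<1$ and $V_i\in B_n(U_i)$ for every $i$, then $\|f_V(x)-f_U(x)\|\le\|x\|/\sqrt n$ for all $x$.*

**Proof.** Consider one layer, $V=U+QEP$. The singular value decomposition gives $QU=UP$, so the matrix
$$J=\begin{pmatrix}U&Q\\P&-U^\top\end{pmatrix}$$
is orthogonal. Take any vectors $u,v$ and set $z=Pv$. The first block of $J(v-u,\,Ez)$ is $Vv-Uu$. Hence
$$\|Vv-Uu\|^2\le\|v-u\|^2+\epsilon_n^2\|z\|^2 .$$
Also $J(v,\,Ez)=(Vv,\ z-U^\top Ez)$. Hence
$$\|v\|^2-\|Vv\|^2=\|z-U^\top Ez\|^2-\|Ez\|^2\ge\big((1-\epsilon_n)^2-\epsilon_n^2\big)\|z\|^2=n\epsilon_n^2\|z\|^2 .$$
Together these show that $n\|v-u\|^2+\|v\|^2$ does not increase when $(u,v)$ is replaced by $(Uu,Vv)$. Applying $\sigma$ to both vectors does not increase it either. It equals $\|x\|^2$ at the input, so $n\|f_V(x)-f_U(x)\|^2\le\|x\|^2$. ∎

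**Lemma A2.** *Let $G$ have independent $\mathcal N(0,\tau_n^2)$ entries, where $\tau_n=\epsilon_n/(2\sqrt p)$. For every $M$ and every $U$ with $\|U\|_2<1$,*
$$\mathbb P[M+G\in B_n(U)]\ge\tfrac12\det(I-U^\top U)^p\,\exp\big(-2p\|U-M\|_F^2/\epsilon_n^2\big).$$

**Proof.** Let $\varphi$ be the density of $G$, and let $\Delta=U-M$. The linear map $E\mapsto QEP$ has determinant $(\det Q\det P)^p=\det(I-U^\top U)^p$. The probability therefore equals
$$\det(I-U^\top U)^p\int_{\|E\|_2\le\epsilon_n}\varphi(\Delta+QEP)\,dE .$$
Averaging the integrand over $\pm E$ turns it into
$$e^{-\|\Delta\|_F^2/(2\tau_n^2)}\,\varphi(QEP)\cosh\frac{\langle\Delta,QEP\rangle}{\tau_n^2}\ \ge\ e^{-\|\Delta\|_F^2/(2\tau_n^2)}\,\varphi(E),$$
where we used $\|QEP\|_F\le\|E\|_F$. By (2), the integral of $\varphi$ over the domain is at least $1/2$. ∎

## A.2 Proofs of the main results

### A.2.1 Proof of Lemma 1

Let $Y_\omega=\exp\big(2m(\mathbb Eh_\omega-\hat{\mathbb E}h_\omega)_+^2\big)\le e^{2m}$. Hoeffding's inequality gives $\mathbb P[Y_\omega>t]\le1/t$, so
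$$\mathbb EY_\omega\le1+\int_1^{e^{2m}}\frac{dt}t\le3m .$$
By Markov's inequality, $\int Y_\omega\,d\pi\le3m/\delta$ with probability at least $1-\delta$. On this event, every $B$ of positive mass contains an $\omega$ with $\pi(B)\,Y_\omega\le3m/\delta$. Taking logarithms finishes the proof. ∎

### A.2.2 Proof of the main bound (Theorem 2)

*The prior.* Let $\rho=\sqrt{1-1/(9D)}$, so that $\rho^{2D}\ge8/9$. Draw an integer $n\ge1$ with probability $1/(n(n+1))$. Then draw $V_i=\rho M_i+G_i$ independently, with $G_i$ as in Lemma A2. Call this distribution $\pi$. We work on the event of Lemma 1 for the functions
$$h_{n,V}=\mathbb I[\mu_V\le\theta_n],\qquad \theta_n=R\sqrt{2/n}.$$

*The set.* Take any $W$ and $\gamma$. If $A\le1/\sqrt2$, then $\mu_W\le\sqrt2A\gamma\le\gamma$, so $\hat{\mathcal R}_\gamma(f_W)=1$ and (3) is trivial. Otherwise put
$$U_i=\frac{\rho W_i}{\|W_i\|_2},\qquad n=\lceil9A^2\rceil,\qquad B=\{n\}\times\prod_iB_n(U_i).$$
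For $(n,V)\in B$, Lemma A1 and (1) give $|\mu_V-\mu_U|\le\theta_n$. By homogeneity, $\mu_U=(\rho^DR/A)\,\mu_W/\gamma$. The choice of $n$ gives $2\theta_n\le\sqrt{8/9}\,R/A\le\rho^DR/A$. Therefore
$$\mathbb I[\mu_W\le0]\ \le\ h_{n,V}\ \le\ \mathbb I[\mu_W\le\gamma]\qquad\text{for every }(n,V)\in B. \tag{4}$$

*Its mass.* The eigenvalues $\lambda$ of the $D$ matrices $W_i^\top W_i/\|W_i\|_2^2$ lie in $[0,1]$ and sum to $S$. Bernoulli's inequality $1-\rho^2\lambda\ge(1-\rho^2)^\lambda$ gives $\prod_i\det(I-U_i^\top U_i)\ge(9D)^{-S}$. By Lemma A2,
$$\ln\frac1{\pi(B)}\le2\ln(n+1)+D\ln2+pS\ln(9D)+\frac{2pS_M}{\epsilon_n^2}.$$
Here $n+1\le9A^2+2\le(3A+\frac12)^2$, so $1/\epsilon_n\le3A+\frac32$. Since $D\le pS/2$ and $9\sqrt2<13$, the two middle terms sum to at most $pS\ln(13D)$. Lemma 1 and (4) now give (3). ∎

### A.2.3 Comparison of constants (Corollary 3)

Take $M_i=0$, write $\ell=\ln(4pD)\ge\ln8$, and assume $A>1/\sqrt2$ as before. If $m=1$, then $\Phi(S)>1$ and there is nothing to prove. If $m\ge2$, then $\frac12\ln(m/\delta)\le\ln(Dm)/\delta$. Also $p/D+Dp(2\ln D-1)\ge0$ for every integer $D\ge1$.

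It thus suffices to compare the rest of the numerator in (3) with $A^2pS\ell$. Since $pS\ge2$ and $13\sqrt3<23$, that rest is at most $A^2pS$ times
$$\Big(3+\frac3{2A}\Big)^2+\frac{\ln\big(23(9A^2+2)\big)+\ln D}{2A^2}. \tag{5}$$
This expression decreases in $A$. At $A=1/\sqrt2$ it is less than $32+\ln D\le16\ell$, which proves the first claim.

Now let $A\ge70$. If $pD\ge2^{13}$, then $\ell>10.3$, and (5) is at most $10+\ell/9800\le\ell$.

If $pD<2^{13}$, use the prior with $3\tau_n$ in place of $\tau_n$. The new density of $G$ is at least $3^{-p^2}$ times the old one. The proof of Lemma A2 then gives its bound with the argument of the exponential divided by 9 and with an extra factor $3^{-p^2}$. So (5) is replaced by
$$\Big(1+\frac1{2A}\Big)^2+\frac{\ln\big(23(9A^2+2)\big)+\ln D+pD\ln3}{2A^2}\le1.02+\frac{14+10+9000}{9800}<2<\ell .\qquad∎$$

### A.2.4 Proof of Theorem 4

The network will store a sign for every possible input, while spreading each change of weights over many layers.

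*The data.* Let $t\ge16$ be a power of two, and set $K=t^2$, $T=t^4$ and $N=t^5$. The classes are $0,1,\dots,N$. The input is uniform on the $t^{12}$ points
$$x=(e_j,e_b,e_c)\in\mathbb R^N\times\mathbb R^N\times\mathbb R^K,$$
and its label is $b\in\{1,\dots,N\}$. Take $R=\sqrt3$ and $m=t^{12}/2$. Let $H$ be the $K\times K$ Sylvester–Hadamard matrix, which has entries $\pm1$ and satisfies $H^\top H=t^2I$. We use the convention $H_{c,K+1}=1$.

*The network.* Let $D=2KT+1$, let $\xi>0$ be small, and put $\eta=\xi^{D+1}$. Each layer $i<D$ copies $x$ and updates a state $a=(a_0,\dots,a_N)\in(\mathbb R^2)^{N+1}$, initially zero, by
$$a\ \mapsto\ \sigma\big(O_ia+\xi^{D+1-i}\,\Gamma_ix+\eta Z_ix\big).$$
The width is $p=4N+K+2$. Here $\Gamma_ix$ is a vector of signs $\pm1$ that depends only on $c$, and so is linear in $x$. Call a neuron *open* if its sign is $+1$ and *closed* otherwise. The first neuron of each pair $a_r$ is always open.

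These layers form $K$ stages, with free parameters $\beta_{jrk}\in[-2,2]$. Stage $k$ has two parts.

- It begins with $T$ *writing* layers. Here $O_i=I$ and all neurons are open. The vector $Z_ix$ has entry $\beta_{jrk}/T$ at the first neuron of $a_r$ for each $r\ge1$, and is zero elsewhere. Only the columns of $Z_i$ that read $e_j$ are nonzero.
- It ends with $T$ *turning* layers. Here $Z_i=0$ and $O_i$ rotates each pair by $\pi/T$. The second neurons are all open if $H_{ck}\ne H_{c,k+1}$, and all closed otherwise.

The last layer gives class $r$ the first coordinate of $a_r$, plus $\xi$ if $r\in\{0,b\}$ and minus $\xi$ otherwise. This offset is also linear in $x$. The initialization is the network with $\beta=0$.

*The choice of $\xi$.* Fix $t$ and let $\xi\to0$. By induction, the state after layer $i$ is $O(\xi^{D+1-i})$, uniformly in $x$ and $\beta$. For small $\xi$, the term containing $\Gamma_i$ therefore decides every sign. Each ReLU then acts as the identity on open neurons and sets closed neurons to zero. Likewise, exactly the classes $0$ and $b$ receive positive scores.

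Moreover $\|W_i\|_2\ge1$ and $\|W_i\|_2\to1$. Fix $\xi$, independently of $\beta$, so that the sign statements hold and $\prod_i\|W_i\|_2^2\le2$. Put $\gamma=\eta/2$. Then $A^2\le24/\eta^2$.

*The margin.* All pairs receive the same signs, so the terms containing $\Gamma_i$ cancel in $(a_b-a_0)/\eta$. The writing layers of stage $k$ take this difference from $(u,0)$ to $(u+\beta_{jbk},0)$. The turning layers then multiply it by $-1$ if the second neurons are open, and by $\cos^T(\pi/T)$ if they are closed.

This multiplier has sign $H_{ck}H_{c,k+1}$. Hence the product $\widetilde H_{ck}$ of the multipliers of stages $k,\dots,K$ has sign $H_{ck}$, and
$$\mu_W(x,b)=\eta\sum_{k=1}^K\widetilde H_{ck}\,\beta_{jbk},\qquad |\widetilde H_{ck}-H_{ck}|\le1-\cos^{KT}\frac\pi T\le\frac{\pi^2K}{2T}\le\frac5K .$$
It follows that $\|\widetilde H-H\|_2\le5$ and $\|\widetilde H^{-1}\|_2\le1/(t-5)\le2/t$.

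*Fitting the sample.* Let $s_{jbc}=1$ if $(e_j,e_b,e_c)$ occurs in the sample, and $s_{jbc}=-1$ otherwise. Choose $\beta_{jb\cdot}=\widetilde H^{-1}s_{jb\cdot}$. Then $\|\beta_{jb\cdot}\|\le(2/t)\sqrt K=2$, so this choice is allowed. The margin is $\eta>\gamma$ on the sample and $-\eta$ off it. The empirical margin risk is thus zero, and the classification error is at least $1/2$.

Finally,
$$S_0\le\eta^2\sum_i\|Z_i\|_F^2=\frac{\eta^2}T\sum_{j,b}\|\beta_{jb\cdot}\|^2\le\frac{4\eta^2N^2}T=4\eta^2t^6 .$$
So $A^2S_0\le96t^6$, while $p=O(t^5)$, $D=O(t^6)$ and $m=t^{12}/2$. This gives $\Phi(S_0)^2=O(t^{-1}\ln t)$, which tends to zero as $t\to\infty$. ∎

### A.2.5 Proof of Corollary 5

Let $F_i=W_i^0/\|W_i^0\|_F$, with $F_i=0$ if $W_i^0=0$. For each tuple of positive integers $(k_0,\dots,k_D)$, apply Theorem 2 with $M_i=(k_i/k_0)F_i$ and failure probability $\delta/\prod_{i=0}^Dk_i(k_i+1)$. These probabilities sum to $\delta$.

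Given $W$ and $\gamma$, we may assume $A>1/\sqrt2$. Put $t_i=\|W_i^0\|_F/\|W_i\|_2$, and choose $k_0=\lceil A\rceil$ and $k_i=\lfloor k_0t_i\rfloor+1$. Then $M_i$ is within $1/A$ of $W_i^0/\|W_i\|_2$ in Frobenius norm, so
$$S_M\le2S_0+2D/A^2 .$$
Also $\ln k_i\le\ln k_0+1+t_i^2$ and $\sum_it_i^2\le2S+2S_0$. Hence
$$\ln\prod_{i=0}^Dk_i(k_i+1)=O\big(D\ln(2+A)+S+S_0\big).$$
Substitute both estimates into (3), and use $(3A+\frac32)^2\le27A^2$, $A^2p\ge1$ and $D\le S$. ∎
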